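# Connectivity of a chaotic neural network from unordered snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the directed synaptic weights of a random recurrent network with a smooth nonlinearity can be reconstructed from equal-time snapshots of its activity. The reconstruction uses no time stamps and no perturbations, and any fixed fraction of the $N$ neurons may be unrecorded. For the noisy tanh network at any coupling strength, a number of snapshots proportional to $N$ suffices, and this order is optimal. The snapshots may be spread over an exponentially long run. The same holds for every smooth, bounded, odd nonlinearity as long as the population variance is steady, although it fails for linear networks. Under the usual stationarity assumption of mean-field theory, a typical synapse can be measured from its two neurons alone, even without noise.

## I. Introduction

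A random recurrent network consists of $N$ neurons whose preactivations obey

$$\partial_t x_i=-x_i+\sum_j J_{ij}\phi(x_j)+\xi_i .\tag{1}$$

The connections $J_{ij}$ are independent with variance $\sigma^2/N$, $\phi$ is a transfer function, and $\xi_i$ is an input. For strong coupling and weak input the activity is chaotic [1,2]. Dynamical mean-field theory gives the statistics shared by all typical $J$ [1,3].

Recent work predicts correlations at a fixed $J$. Shen and Hu [4] proposed that the covariance matrix is that of a linear network with the same connections. Wakhloo [5] and Clark [6] derived this by diagrammatic and cavity expansions, together with formulas for correlations between nonlinear observables.

One would like to read such formulas backwards and obtain connectivity from activity. We ask whether this is possible from *snapshots*, meaning measurements of $x(t)$ at unknown and possibly distant times. There are two obstacles.

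First, snapshots do not show the direction of motion [7]. If $\phi(x)=x$ and the input is white noise of intensity $G$, the stationary law is Gaussian, with a covariance $\Sigma$ solving $(J-I)\Sigma+\Sigma(J-I)^\top=-GI$. This equation is unchanged when $J$ is replaced by $J+A\Sigma^{-1}$ with $A$ antisymmetric. No number of independent snapshots then determines $J$.

Second, in a strongly coupled network, indirect paths and common input contribute as much to a correlation as the direct synapse does. They cannot be regressed out when some neurons are hidden [8].

Wakhloo and Mizera [9] address the second obstacle using high-frequency cross-correlations, which require time-resolved data. The closest work on the first is by Dettmer, Nguyen and Berg [10]. They proposed inferring asymmetric couplings from three-point correlations in the steady state, and supported this with weak-coupling expansions and simulations of small, fully observed systems. Recke and Hansen [11] proved generic identifiability from higher cumulants for linear dynamics with non-Gaussian noise. Schwank and Drton [12] study nonparametric recovery of a drift from steady-state samples. To our knowledge, these works give no recovery guarantee for dense nonlinear networks with hidden neurons as $N$ grows.

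Here we show that nonlinearity removes both obstacles, at the optimal sample size. No threshold or other irregularity of $\phi$ is needed. Our starting point is an asymmetric term in the two-point formula of Ref. [5]. We prove the case of that formula that we need without a formal expansion, extend it to exponentially long times, and invert it.

Section II states the results. Section III introduces the tools, Sec. IV sketches the argument, and Sec. V gives the proof.

## II. Summary of results

We take $J_{ij}=\sigma g_{ij}/\sqrt N$, where $(g_{ij})$ is an infinite array of independent standard Gaussians. A function is *admissible* if it is odd, bounded and nonconstant, with three bounded derivatives. We assume that $\phi$ is admissible. Except in Theorem 3, $x(0)=0$ and $\xi=\sqrt G\,\dot B$ is white noise with $G>0$.

A set $S$ of neurons is recorded at deterministic times $t_1<\dots<t_n$ that are at least one unit apart. An overbar denotes the average over these snapshots. Given an admissible *probe* $h$ and a number $\lambda>0$, put

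$$\hat J^0_{ab}=\lambda\,\frac{\overline{x_a\,h(x_b)}}{|S|^{-1}\sum_{j\in S}\overline{\phi(x_j)h(x_j)}},\qquad a,b\in S.\tag{2}$$

The estimator $\hat J$ is obtained from $\hat J^0$ by lowering all singular values above $3\sigma$ to $3\sigma$. It uses neither the times of the snapshots nor their order. We write $J_S$ for the recorded block of $J$.

**Theorem 1.** *Fix $\sigma,G>0$ and $\beta,\varepsilon\in(0,1)$.*

*(a) Let $\phi=\tanh$. There are constants $q,K,t_0,c>0$ such that the following holds for almost every connectivity and all large $N$. Take $h(y)=\sin qy$ and $\lambda=Gq^2/2$. If $|S|\ge\beta N$, $n\ge KN$, and all snapshot times lie in $[t_0,e^{cN}]$, then with probability at least $1-\varepsilon$ over the noise,*

$$\|\hat J-J_S\|_F^2\le\varepsilon\,\|J_S\|_F^2 .\tag{3}$$

*(b) Let $\phi$ be any admissible function, and let $v_*>0$. There are $h,\lambda,K,t_0,c$ and $\delta_*>0$ such that, in the same setting, the probability is at most $\varepsilon$ that Eq. (3) fails while*

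$$\Big|N^{-1}\sum_i x_i(t)^2-v_*\Big|\le\delta_*\quad\text{for all } t\in[t_1-t_0,\,t_n].\tag{4}$$

Part (a) is unconditional and includes the strongly chaotic regime. Condition (4) says that the population variance is steady, as is assumed in Refs. [4–6]. We do not prove that it holds. Part (b) covers entire functions such as $\mathrm{erf}$.

The number of snapshots cannot be reduced in order.

**Theorem 2.** *Fix $S$ with $|S|\ge\beta N$. Any estimator based on $n$ snapshots with $t_1\ge1$ satisfies*

$$\mathbb E\|\hat J-J_S\|_F^2\ge e^{-Cn/(\beta^2N)}\,\mathbb E\|J_S\|_F^2 ,$$

*even if it sees all neurons and the times. The expectation includes $J$, and $C$ depends only on $\phi,\sigma,G$.*

The last result concerns pairs of neurons and allows deterministic chaos. Let the $\xi_i$ be independent copies of a centered stationary Gaussian process with continuous covariance, possibly zero. Let the $x_i(0)$ be independent standard Gaussians. Each snapshot is now taken at time $t$ of an independent trial. Write $\Delta(t,t')=N^{-1}\sum_i\mathrm{Cov}(x_i(t),x_i(t'))$ at fixed $J$.

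**Theorem 3.** *Suppose that the network reaches a stationary mean-field state, in the following sense:*

- *the limit $\Delta_\infty(s)=\lim_{t\to\infty}\lim_{N\to\infty}\Delta(t,t-s)$ exists for every $s\ge0$;*
- *$\sup_{s\ge\eta}|\Delta_\infty(s)|<\Delta_\infty(0)$ for every $\eta>0$;*
- *$\sigma|\mathbb E\phi'(X)|<1$ for $X\sim\mathcal N(0,\Delta_\infty(0))$.*

*Then for every $\varepsilon>0$ there is $K$ such that, for each large $t$, some probe $h$ and $n\ge KN$ snapshots give*

$$\limsup_{N\to\infty}\ \frac1N\sum_{a\ne b}\Big\langle\big(\overline{x_ah(x_b)}-J_{ab}\big)^2\Big\rangle\le\varepsilon .$$

*Here the brackets average over trials, at almost every fixed connectivity.*

Thus a typical synapse, which has size $N^{-1/2}$, is measured to small relative error from the joint histogram of its two neurons. The other $N-2$ neurons may be hidden.

## III. Setup

### A. Notation and noise averages

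We normalize inner products and traces:

$$x\cdot y=N^{-1}\sum_ix_iy_i,\qquad |x|^2=x\cdot x,\qquad \mathrm{tr}\,M=N^{-1}\sum_iM_{ii}.$$

The operator norm is $\|M\|$. We set $\|M\|_2^2=\mathrm{tr}\,M^\top M$ and $\|M\|_1=\mathrm{tr}\,(M^\top M)^{1/2}$. Then $\|M\|_1\le\|M\|_2\le\|M\|$ and $\|xy^\top\|_1=|x||y|$. Functions act entrywise on vectors. A factor $f'(x)$ multiplying a matrix is read as a diagonal matrix.

Until Sec. V F, the network starts from an *arbitrary* deterministic state, which may depend on $J$. Brackets $\langle\cdot\rangle$ denote the noise average, and $\langle\cdot\rangle_u$ conditions on the noise up to time $u$. A term $o(1)$ vanishes as $N\to\infty$, uniformly in the initial state and in times up to any fixed horizon. Constants $C,c,\gamma$ do not depend on the horizon or the initial state.

Define

$$m(t)=\langle x(t)\rangle,\quad \Delta(t,t')=\mathrm{tr}\,\mathrm{Cov}(x(t),x(t')),\quad v(t)=\Delta(t,t),$$
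$$d(t)=\langle\phi'(x(t))\rangle,\qquad \alpha(t)=d(t)\cdot\mathbf 1 .$$

With $D(t)=\mathrm{diag}\,\phi'(x(t))$, the Jacobian $R(t,s)=\partial x(t)/\partial x(s)$ is

$$R(t,s)=e^{-(t-s)}\sum_{k\ge0}\int_{t>s_1>\dots>s_k>s}JD(s_1)\cdots JD(s_k)\,ds_1\cdots ds_k.\tag{5}$$

This series converges in operator norm, uniformly on bounded time intervals. The Clark–Ocone formula [13] reads

$$f(x(t))-\langle f(x(t))\rangle=\sqrt G\int_0^t\big\langle f'(x(t))R(t,u)\big\rangle_u\,dB(u).\tag{6}$$

A conditional average in Eq. (6) can be represented by a replica $x^u$ that shares the noise of $x$ until time $u$ and is independent afterwards.

By Eq. (5), $x(t)$ is a Lipschitz function of the noise in the Cameron–Martin norm, with a constant independent of $N$. Gaussian concentration [14] then has two consequences. An overlap $f(x^{(1)}(t))\cdot g(x^{(2)}(t'))$ of bounded Lipschitz functions of replicas has variance $O(1/N)$. Also, $|x(t)|$ and $|\langle x(t)\rangle_u|$ deviate from their means by a fixed amount only with exponentially small probability.

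We need some elementary bounds on $\Delta$. Let $X(\cdot)$ be the centered Gaussian process with covariance $\Delta$. For $t-s\ge1$, write the regression of $X(t)$ on $X(t-s)$ as $X(t)=\mu_sX(t-s)+Y$, and let $e_s=\mathrm{Var}\,Y$. Then

$$\begin{gathered}c\le v(t)\le C,\qquad |v(t)-v(t-s)|\le Cs,\qquad \mu_s=1+O(\min(s,1)),\\ e_s\ge c\min(s,1),\qquad e_s=Gs+O(s^{3/2})\ \text{ for } s\le1 .\end{gathered}\tag{7}$$

The upper bound on $v$ holds at all times by variation of constants, since $\|J\|$ and $\phi$ are bounded. The drift therefore has bounded variance. This gives the Lipschitz bound on $v$ and $\mathrm{Var}(X(t)-X(t-s))=Gs+O(s^{3/2})$, and hence the expansions of $\mu_s$ and $e_s$. The lower bounds follow from Eq. (6), because $\|R(t,u)-I\|\le1/2$ when $t-u$ is small.

### B. Typical connectivity

The randomness of $J$ enters only through the next lemma, which is proved in Appendix A.

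**Lemma 1.** *The following hold almost surely.*

*(i) For every $k$, $\limsup_N\|J^k\|\le(k+1)\sigma^k$. In particular, $\|J\|\le3\sigma$ for large $N$.*

*(ii) Let $M_1,\dots,M_p\in\{J,J^\top\}$. Uniformly over diagonal matrices $D_i$ of bounded norm,*

$$\mathrm{tr}(M_1D_1\cdots M_pD_p)=\sigma^p\sum_\pi\prod_F\mathrm{tr}\prod_{i\in F}D_i+o(1).$$

*Here the letters are placed on a circle, $\pi$ runs over noncrossing pairings of the letters $J$ with the letters $J^\top$, and $F$ runs over the regions cut out by the chords.*

*(iii) For every $k\ge1$ and $\eta>0$ there is $p>0$ such that, for large $N$, $\|PJ^kP'\|\le\eta$ for all coordinate projections $P,P'$ of rank at most $pN$.*

The uniformity in (ii) allows the $D_i$ to depend on $J$ in any way.

A product $R\tilde R^\top$ of two Jacobians expands into *words* of shape $(k,k')$,

$$W=JD_1\cdots JD_k\,\tilde D_{k'}J^\top\cdots\tilde D_1J^\top .$$

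Put $\omega(W)=\sigma^{2k}\prod_i\mathrm{tr}(D_i\tilde D_i)$ if $k=k'$, and $\omega(W)=0$ otherwise. Let $W^\circ=W-\omega(W)I$.

**Lemma 2.** *Let $V,W$ be words of the same shape $(k,k')$, and let $A,A'$ be diagonal. Uniformly over diagonal matrices of bounded norm,*

$$\mathrm{tr}(AW)=\omega(W)\,\mathrm{tr}A+o(1),\tag{8}$$

$$\big|\mathrm{tr}(AV^\circ A'W^{\circ\top})\big|\le C^{k+k'+1}\big(|\mathrm{tr}A|+|\mathrm{tr}A'|\big)+o(1).\tag{9}$$

*Proof.* In Eq. (8) there is a noncrossing pairing only if $k=k'$. It is then the nested one, which is the rainbow of Ref. [5].

For Eq. (9), suppose $k\ge k'$. The other case follows by transposition. The letters of $AVA'W^\top$ form four blocks, $J^k,(J^\top)^{k'},J^{k'},(J^\top)^k$. A noncrossing pairing is determined by the number $j\le k'$ of pairs inside $V$. There are then $j$ pairs inside $W^\top$, $k'-j$ pairs nested around $A'$, and $k-j$ pairs nested around $A$.

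If $j<k$, then $A$ is alone in its region and contributes the factor $\mathrm{tr}A$. The only other term has $j=k=k'$ and equals $\omega(V)\omega(W)\,\mathrm{tr}(AA')$. By Eq. (8), passing to $V^\circ$ and $W^\circ$ removes exactly this term. ∎

## IV. Sketch of the proof

In a stationary state, the two-point formula of Ref. [5], evaluated at equal times for the observables $x_a$ and $h(x_b)$, can be written as

$$\langle x\,h(x)^\top\rangle\approx\chi\,\mathrm{Cov}(x)+\int_0^\infty e^{-s}e^{\alpha sJ}J\,\psi(s)\,ds .$$

Here $\chi$ is the mean slope of $h$. The function $\psi(s)$ is the single-neuron correlation between the nonlinear part of $h(x_b)$ and the output $\phi(x_b)$ a time $s$ earlier.

The first term contains all common input, and it vanishes if $\chi=0$. The second is a sum over directed paths from $b$ to $a$. It is absent in a linear network, where $\psi=0$.

We choose a rapidly oscillating probe, for which $\psi(s)$ is nearly proportional to $e^{-\lambda s}$ with $\lambda$ large. A path of length $j$ then has weight of order $\lambda^{-j}$, and the direct synapse dominates. In this way, oscillation of the probe replaces the time resolution that the data lack.

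The difficulty is that, after a long run, the state depends on $J$ in an uncontrolled way. We therefore work from arbitrary initial states. We show that single neurons have Gaussian fluctuations (Sec. V A) and that the noise-averaged response decays exponentially, even in the chaotic phase (Sec. V B). It follows that the network keeps forgetting its past for an exponentially long time (Sec. V C). We then prove the formula above in the norm $\|\cdot\|_1$ (Sec. V D), invert it (Sec. V E), and control the sampling error (Sec. V F).

## V. Proof

### A. Gaussian fluctuations

**Lemma 3.** *If $f$ has bounded second derivatives, then*

$$\frac1N\sum_b\Big|\big\langle f(x_b(t),x_b(t'))\big\rangle-\mathbb Ef\big(m_b(t)+X(t),\,m_b(t')+X(t')\big)\Big|=o(1).$$

*Proof.* We use the Malliavin–Stein method [15]. Let $F$ be a smooth Lipschitz function of finitely many values $x_b(u_l)$. Equation (6) and Gaussian integration by parts give

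$$\big\langle(x_b(t)-m_b(t))F\big\rangle=\sum_l\big\langle\Gamma_b(t,u_l)\,\partial_lF\big\rangle,\tag{10}$$

where

$$\Gamma_b(t,t')=G\int_0^{\min(t,t')}\big(\langle R(t,u)\rangle_uR(t',u)^\top\big)_{bb}\,du .$$

Represent the conditional average by a replica and expand in words. Taking $A$ in Eq. (8) to be a matrix of signs gives $N^{-1}\sum_b|W_{bb}-\omega(W)|=o(1)$. Each $\omega(W)$ is a product of overlaps, so it concentrates.

Thus $\Gamma_b(t,t')$ is close, on average over $b$, to a deterministic number that does not depend on $b$. By Eq. (10), the average of $\langle\Gamma_b\rangle$ over $b$ is $\Delta$. Hence

$$N^{-1}\sum_b\big\langle|\Gamma_b(t,t')-\Delta(t,t')|\big\rangle=o(1).\tag{11}$$

Finally, evaluate $f$ along $m_b+\sqrt\theta\,(x_b-m_b)+\sqrt{1-\theta}\,X$, with $X$ independent of $x$. By Eq. (10), the $\theta$ derivative of its mean is the mean of $\frac12\sum(\Gamma_b-\Delta)\,\partial^2f$. Integrating over $\theta$ and applying Eq. (11) proves the lemma. ∎

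For bounded $f$, the errors in Lemma 3 are bounded, so they also vanish in mean square over $b$.

### B. Decay of the averaged response

Define the propagator of the linearized network,

$$U(t,s)=\exp\Big(-(t-s)+J\int_s^t\alpha(u)\,du\Big).$$

**Lemma 4.** *There are $C,\gamma>0$ such that, for every $f$ with bounded first and second derivatives and all large $N$,*

$$\|U(t,s)\|\le Ce^{-\gamma(t-s)},\tag{12}$$

$$\big\|\langle f'(x(t))R(t,s)\rangle\big\|_2\le C\,\big|\langle f'(x(t))\rangle\big|\,e^{-\gamma(t-s)}+o(1),\tag{13}$$

$$\Big\langle\big|\langle f(x(t))\rangle_s-\langle f(x(t))\rangle\big|^2\Big\rangle^{1/2}\le C\|f'\|_\infty e^{-\gamma(t-s)}+o(1).\tag{14}$$

*Proof.* Using the Hilbert norm on tensor powers, let

$$a_k(s,t)=e^{-(t-s)}\sigma^k\,\Big|\int_{t>s_1>\dots>s_k>s}d(s_1)\otimes\dots\otimes d(s_k)\,ds_1\cdots ds_k\Big| .$$

Write the square of the left side of Eq. (13) with two independent replicas. Equations (5) and (8), together with concentration of overlaps, give

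$$\big\|\langle f'R(t,s)\rangle\big\|_2^2=|\langle f'\rangle|^2\sum_ka_k(s,t)^2+o(1).\tag{15}$$

Take $f(y)=y$. By Eq. (6) and Jensen's inequality,

$$G\int_0^t\sum_ka_k(s,t)^2\,ds\le v(t)+o(1)\le C .$$

We turn this integral bound into exponential decay by adapting an argument of Datko [16]. Let $Z(s,t)=\sum_ka_k(s,t)$. Splitting each iterated integral at an intermediate time $u$ shows that

$$Z(s,t)\le Z(s,u)\,Z(u,t).$$

With $\kappa=\sigma\|\phi'\|_\infty$, we have $a_k\le e^{-(t-s)}(\kappa(t-s))^k/k!$. The terms with $k\ge e^2\kappa(t-s)$ therefore sum to at most $2e^{-(t-s)}$. Applying the Cauchy–Schwarz inequality to the other terms yields

$$\int_0^t\frac{Z(s,t)^2}{1+t-s}\,ds\le C .$$

Since $\int^\infty ds/(1+s)$ diverges, there is a constant $L_0$ such that every $t\ge L_0$ has some $u\in[t-L_0,t-1]$ with $Z(u,t)\le1/2$. Iterate this backwards from $t$, and bound $Z$ by $e^{\kappa L_0}$ on the last piece. The result is $Z(s,t)\le Ce^{-\gamma(t-s)}$. With Eq. (15), this proves Eq. (13).

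Next, projecting the $k$th tensor on $\mathbf 1^{\otimes k}$ gives

$$Z(s,t)\ge\exp\Big(\sigma\Big|\int_s^t\alpha\Big|-(t-s)\Big).$$

By Lemma 1(i), $\|e^{zJ}\|\le(1+\sigma|z|)e^{\sigma|z|}+o(1)$ for bounded $z$. This proves Eq. (12), after decreasing $\gamma$.

Finally, by Eq. (6), the square of the left side of Eq. (14) equals

$$G\int_0^s\big\langle\|\langle f'R(t,u)\rangle_u\|_2^2\big\rangle\,du .$$

Apply Eq. (13) to the network restarted from $x(u)$. This is allowed because the estimate is uniform in the initial state. ∎

### C. Exponentially long times

Given $T$ and $\delta$, call a state *quiet* if the network started there has $|m(T)|\le\delta$. The state $0$ is quiet, because $\phi$ is odd.

**Lemma 5.** *There is $T_1$ such that, for every sufficiently small $\delta>0$, one can choose $T\ge1$ and $c>0$ with the following property. From any quiet state,*

$$|m(T+s)|\le e^{Cs}\delta+o(1)\qquad(s\ge0),\tag{16}$$

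*and for large $N$ the state $x(T_1)$ is quiet with probability at least $1-e^{-cN}$.*

*Proof.* The mean obeys $\partial_tm=-m+\alpha Jm+Jz$, where $z=\langle\phi(x)\rangle-\alpha m$.

Let $\Phi(y)=\mathbb E\phi(y+X(t))$, an odd function with bounded derivatives. By Lemma 3, $\langle\phi(x)\rangle=\Phi(m)+o(1)$ and $\alpha=\Phi'(0)+O(|m|)+o(1)$. This is the analogue of the fixed-coupling mean-field equation of Ref. [17]. Up to a vector of norm $o(1)(1+|m|)$, it follows that

$$|z_b|\le C|m_b|\min\big(1,\,|m_b|+|m|\big).$$

Grönwall's inequality gives Eq. (16).

A small $|m|$ does not make $z$ negligible, since $m$ could be concentrated on a few neurons. For $t\in[T,T+T_1]$, let $P_t$ project on the neurons with $|m_b(t)|>\sqrt\delta$. By Eq. (16), its rank is at most $2e^{2CT_1}\delta N$.

Write $\eta_\delta$ for any quantity that, for large $N$, tends to zero with $\delta$ at fixed $T_1$, independently of $T$. Then

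$$|(I-P_t)z(t)|\le\eta_\delta\delta,\qquad |P_tz(t)|\le C|P_tm(t)|+o(1).$$

Duhamel's formula gives

$$m(t)=U(t,T)m(T)+\int_T^tU(t,s)JP_sz(s)\,ds+O(\eta_\delta\delta).$$

The matrix $U(t,s)J$ is a power series in $J$ with no constant term. Hence $\|P_tU(t,s)JP_s\|\le\eta_\delta$ by Lemma 1(iii). Applying $P_t$ and using Eq. (12), we find

$$|P_tm(t)|\le\big(Ce^{-\gamma(t-T)}+\eta_\delta\big)\delta .$$

Substituting this back into Duhamel's formula yields

$$|m(T+T_1)|\le\big(C(1+T_1)e^{-\gamma T_1}+\eta_\delta\big)\delta .$$

Choose $T_1$ large and then $\delta$ small, so that the right side is at most $\delta/4$. Then choose $T$ so large that Eq. (14) bounds the mean distance between $\langle x(T+T_1)\rangle_{T_1}$ and $m(T+T_1)$ by $\delta/4+o(1)$.

The norm $|\langle x(T+T_1)\rangle_{T_1}|$ now has mean at most $\delta/2+o(1)$. By concentration, it exceeds $\delta$ with probability at most $e^{-cN}$. By the Markov property, this is the probability that $x(T_1)$ is not quiet. ∎

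### D. The two-site formula

Fix a probe $h$ and a time $t$, and abbreviate $X_s=X(t-s)$. Define

$$\chi=\mathbb Eh'(X_0),\qquad h_\perp(y)=h(y)-\chi y,\qquad \psi(s)=\mathbb E\big[\phi(X_s)h_\perp(X_0)\big].$$

**Proposition 6.** *For every $\eta>0$ there are $L\ge1$ and $\delta_0>0$, depending on $h$, such that if $t\ge L$ and $|m|\le\delta_0$ on $[t-L,t]$, then*

$$\Big\|\langle x(t)h(x(t))^\top\rangle-\chi\,\mathrm{Cov}(x(t))-\int_0^LU(t,t-s)J\,\psi(s)\,ds\Big\|_1\le\eta+o(1).$$

*Proof.* Constants in this proof may depend on $h$. Write $H=h_\perp(x(t))$. The product of the means $m(t)\langle h(x(t))\rangle^\top$ has $\|\cdot\|_1$ norm at most $C\delta_0$. It therefore suffices to compute $\mathrm{Cov}(x(t),H)$.

Following Shen and Hu [4], introduce the residual $r_u(y)=\phi(y)-\alpha(u)y$. Equation (1) gives the exact identity

$$x(t)=U(t,t-L)\,x(t-L)+\int_{t-L}^tU(t,u)\big[Jr_u(x(u))\,du+\sqrt G\,dB(u)\big].\tag{17}$$

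By Lemma 3, both residual functions have small mean slope at typical neurons:

$$|\langle r_u'(x(u))\rangle|+|\langle h_\perp'(x(t))\rangle|\le C\delta_0+o(1).\tag{18}$$

Take the covariance of each term of Eq. (17) with $H$. The first term contributes at most $Ce^{-\gamma L}$ in $\|\cdot\|_1$, by Eq. (12). The noise term contributes

$$G\int_{t-L}^t U(t,u)\,\langle h_\perp'R(t,u)\rangle^\top du .$$

By Eqs. (13) and (18), its norm is at most $C\delta_0+o(1)$.

It remains to show that $\mathrm{Cov}(r_u(x(u)),H)$ is close to $\psi(t-u)I$. Split the stochastic integrals in Eq. (6) at time $t-L$. By Eq. (14) and the Cauchy–Schwarz inequality, the earlier part contributes at most $Ce^{-\gamma L}+o(1)$ in $\|\cdot\|_1$. The later part is

$$G\int_{t-L}^u\Big\langle r_u'(x^{u'}(u))\,R^{u'}(u,u')\,R(t,u')^\top\,h_\perp'(x(t))\Big\rangle\,du' ,$$

where $R^{u'}$ is the Jacobian of the replica $x^{u'}$.

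Expand the two Jacobians into words, and write each word as $\omega(W)I+W^\circ$. The terms $\omega(W)I$ produce a diagonal matrix. For the other terms, take two independent copies of the pair $(x,x^{u'})$, labeled $1$ and $2$. Then

$$\big\|\langle r'\,W^\circ h_\perp'\rangle\big\|_2^2=\Big\langle\mathrm{tr}\big(r'_1r'_2\,W_2^\circ\,h'_{\perp,2}h'_{\perp,1}\,W_1^{\circ\top}\big)\Big\rangle .$$

The traces of $r_1'r_2'$ and $h'_{\perp,2}h'_{\perp,1}$ concentrate around the squares of the two norms in Eq. (18). By Eq. (9), the right side is at most $C^{k+k'+1}\delta_0^2+o(1)$. The time integrals supply factors $L^{k+k'}/(k!\,k'!)$. The sum of all these terms therefore has $\|\cdot\|_2$ norm at most $C_L\delta_0+o(1)$.

We have shown that $\mathrm{Cov}(r_u(x(u)),H)$ is a diagonal matrix plus an error with $\|\cdot\|_1$ norm at most $Ce^{-\gamma L}+C_L\delta_0+o(1)$. Deleting the diagonal of a matrix at most doubles this norm, so the off-diagonal part obeys a bound of the same form.

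The diagonal entries are single-neuron covariances. Use Lemma 3 for the term pairing $\phi$ with $h$, and Eqs. (10) and (11) for the terms with a linear factor. On average over neurons, and up to $C\delta_0+o(1)$, the entries equal

$$\mathbb E\big[r_u(X_{t-u})h_\perp(X_0)\big]=\psi(t-u).$$

The last equality holds because $\mathbb Eh_\perp'(X_0)=0$.

Finally, $\int\|U\|\le C$ by Eq. (12). Choose $L$ large and then $\delta_0$ small. ∎

The proposition remains true with any smaller $\delta_0$.

### E. Inversion

Let $w=\mathbb E[\phi(X_0)h(X_0)]$, and write $v_s=v(t-s)$.

**Lemma 7.** *For every $\eta>0$ there are a probe $h$ and numbers $\lambda,w_0>0$ such that $w\ge w_0$ and*

$$\Big\|\lambda\Big(\chi\,\mathrm{Cov}(x(t))+\int_0^LU(t,t-s)J\,\psi(s)\,ds\Big)-wJ\Big\|_1\le\eta w$$

*for all $L\ge1$, $t\ge L+1$ and large $N$, in each of the following cases:*

*(a) $\phi=\tanh$, with $h(y)=\sin qy$ and $\lambda=Gq^2/2$ for a suitable $q$;*

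*(b) $\phi$ is admissible and $|v_s-v_*|\le2\delta_*$ for $s\le L$, where $\delta_*>0$ depends on $\eta$ but not on $L$.*

*Proof.* We have $\|\mathrm{Cov}(x(t))\|_1=v(t)\le C$, and $\|U(t,t-s)-I\|\le Cs$ for $s\le1$. In view of Eq. (12), it suffices to make

$$\frac1\lambda+\frac{\lambda|\chi|}{w}+\lambda\int_0^1\Big|\frac{\psi(s)}w-e^{-\lambda s}\Big|\,ds+\lambda\sup_{1\le s\le L}\frac{|\psi(s)|}{w}\tag{19}$$

arbitrarily small, uniformly over covariances that obey Eq. (7).

(a) Let $F_v(q)=\mathbb E[\tanh X\,\sin qX]$ for $X\sim\mathcal N(0,v)$. Move the contour to $\mathrm{Im}\,y=\pi$, across the pole at $i\pi/2$. For $q>0$, and uniformly for $v$ in compact subsets of $(0,\infty)$,

$$F_v(q)=\sqrt{2\pi/v}\;e^{\pi^2/(8v)}\,e^{-\pi q/2}+O(e^{-\pi q}).$$

Thus $w=F_{v_0}(q)\ge ce^{-\pi q/2}$ for large $q$. In comparison, $\chi=qe^{-v_0q^2/2}$ is negligible.

Conditioning on $X_s$ gives

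$$\psi(s)=e^{-q^2e_s/2}\,F_{v_s}(q\mu_s)+O(\chi).$$

By Eq. (7), the first term divided by $w$ is bounded in absolute value by

$$C\exp\big[(Cq-cq^2)\min(s,1)\big].$$

At $s=u/\lambda$, the same ratio tends to $e^{-u}$ as $q\to\infty$, uniformly for bounded $u$. These two facts show that expression (19) tends to zero.

(b) Let $H_\ell$ be the orthonormal Hermite polynomials for $\mathcal N(0,v_*)$, and let $\phi_\ell$ be the coefficients of $\phi$ in this basis. A bounded nonconstant function is not a polynomial. Hence $\phi_\ell\ne0$ for arbitrarily large odd $\ell$.

For such an $\ell\ge3$, first take $h=\mathrm{sign}(\phi_\ell)H_\ell$ and $\lambda=G\ell/(2v_*)$, and suppose that $v_s=v_*$ for all $s$. Mehler's formula gives

$$\chi=0,\qquad w=|\phi_\ell|,\qquad \psi(s)=w\,\rho_s^{\ell},$$

where $\rho_s$ is the correlation coefficient of $X_s$ and $X_0$. It satisfies $\rho_s^2=1-e_s/v_0$ and is positive for small $s$.

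By Eq. (7), $|\rho_s|^\ell\le e^{-c\ell\min(s,1)}$ and $\rho_{u/\lambda}^\ell\to e^{-u}$. So expression (19) tends to zero along these values of $\ell$. The size of $\phi_\ell$ cancels, and it does not matter how fast the coefficients decay.

Now fix a large $\ell$, and replace $h$ by a smooth, compactly supported, odd function that is close to it in $L^2(\mathcal N(0,v_*))$. This changes $\chi$, $w$ and $\psi(s)$ by arbitrarily little, uniformly in $s$. For this bounded probe, these quantities are uniformly continuous in $(v_0,v_s,\rho_s)$. The bound therefore persists when $\delta_*$ is small enough. ∎

### F. Sampling

We now prove Theorem 1. Fix a small $\eta>0$, and choose the remaining parameters in the following order.

1. Take $h,\lambda,w_0$, and in case (b) also $\delta_*$, from Lemma 7.
2. Take $L$ and $\delta_0$ from Proposition 6, with tolerance $\eta w_0/\lambda$.
3. Decrease $\delta_0$ until Lemma 3 shows that, whenever $|m(t)|\le\delta_0$, the average of $\langle\phi(x_j)h(x_j)\rangle$ over $j\in S$ is within $\eta w_0$ of $w$. In case (b), also require $\delta_0^2\le\delta_*/2$.
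4. Take $\delta$ and $T$ from Lemma 5, with $e^{C(L+T_1)}\delta\le\delta_0/2$, and set $t_0=T+L$.

Start the network at $0$. By Lemma 5 and a union bound, with probability $1-o(1)$ the state is quiet at every multiple of $T_1$ up to time $e^{cN}$, for a smaller $c>0$.

Let $u_i$ be the largest multiple of $T_1$ not exceeding $t_i-t_0$, and restart the network there. The horizon $t_i-u_i$ is at most $t_0+T_1$. If $x(u_i)$ is quiet, Eq. (16) gives $|m|\le\delta_0$ on $[t_i-L,t_i]$.

In case (b), $|x(t)|^2$ concentrates around $|m(t)|^2+v(t)$, with exponentially small failure probability. Take a union bound over the snapshots and over a finite grid in each window, using that $v$ is Lipschitz. After decreasing $c$ again, Eq. (4) implies the variance hypothesis of Lemma 7 in every window, outside an event of probability $o(1)$.

Proposition 6 and Lemma 7 now give, for every $i$,

$$\big\|\lambda\,\langle x(t_i)h(x(t_i))^\top\rangle_{u_i}-w_iJ\big\|_1\le3\eta w_i,\qquad w_i\ge w_0 .$$

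The differences $x(t_i)h(x(t_i))^\top-\langle x(t_i)h(x(t_i))^\top\rangle_{u_i}$ are orthogonal when their indices differ by more than $t_0+T_1$. Each has mean square $\|\cdot\|_2$ norm of order at most $N$, since $\|xy^\top\|_2^2=N|x|^2|y|^2$. Their average therefore has mean square norm $O(N/n)$. In the same way, the denominator of Eq. (2) fluctuates by $O(n^{-1/2})$ around the average of its conditional means.

Let $\bar w$ be the average of the $w_i$, and take $K$ large. Outside an event of probability at most $\varepsilon$, and on the event (4) in case (b), we obtain

$$\|\lambda\,\overline{x\,h(x)^\top}-\bar wJ\|_1\le4\eta\bar w ,$$

and the denominator of Eq. (2) is within $2\eta\bar w$ of $\bar w$. Restriction to $S$ does not increase $\|\cdot\|_1$. Hence $\|\hat J^0-J_S\|_1\le C\eta$, where $C$ depends only on $\sigma$.

The matrix $\hat J$ is the Frobenius projection of $\hat J^0$ on the convex set $\{\|M\|\le3\sigma\}$, which contains $J_S$. It follows that

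$$\|\hat J-J_S\|_2^2\le\mathrm{tr}\big[(\hat J^0-J_S)^\top(\hat J-J_S)\big]\le6\sigma\,\|\hat J^0-J_S\|_1\le C\eta .$$

By Lemma 1(ii), $\|J_S\|_2^2\ge\sigma^2\beta^2-o(1)$. Choosing $\eta$ small proves Theorem 1. ∎

## VI. Conclusion

A chaotic network and its equivalent linear network have the same covariance, but they differ in what their snapshots reveal. The stationary law of the linear network does not determine its connections. In the nonlinear network, one matrix of equal-time correlations does, from a number of snapshots proportional to $N$. The information is carried by the nonlinear part of each neuron's output, which acts as a private source whose effect on other neurons can be traced.

The results have limits. The connections are Gaussian. For nonlinearities other than tanh we require a steady population variance, and Theorem 3 assumes convergence of the mean-field theory. Theorem 1 covers times up to $e^{cN}$ and makes no claim about the invariant measure beyond them. The constant $K$ is not optimized and is large, since the signal carried by a rapidly oscillating probe is weak. Its optimal dependence on the accuracy and on $\phi$ remains open.

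## Appendix A: Typical connectivity

Part (i) of Lemma 1 is the theorem of Bai and Yin [18] on powers of a matrix with i.i.d. entries.

For the other parts, replace $J$ by its Frobenius projection on $\{\|M\|\le3\sigma\}$. The projection is a 1-Lipschitz map, and almost surely it leaves $J$ unchanged for large $N$. It changes the expectations below by $o(1)$.

For (ii), first fix the $D_i$. Wick's theorem gives the stated sum as the expectation, with an error that vanishes uniformly in the $D_i$. Crossing pairings and pairings of like letters lose at least one free index. This is the computation behind asymptotic freeness [19].

The normalized trace is a $C/\sqrt N$-Lipschitz function of entries that have variance $\sigma^2/N$. A deviation of size $\eta$ therefore has probability at most $2e^{-c\eta^2N^2}$ [14]. An $\eta$-net for the $p$ diagonal matrices, in operator norm, has at most $(C/\eta)^{pN}$ elements. A union bound and the Borel–Cantelli lemma complete the proof.

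For (iii), let $a,b$ be Euclidean unit vectors. By invariance under orthogonal conjugation,

$$\mathbb E\,a^\top J^kb=(a^\top b)\,\mathbb E\,\mathrm{tr}J^k=o(1).$$

The function $a^\top J^kb$ is $C_k$-Lipschitz, so a deviation of size $\eta/4$ has probability at most $2e^{-c_k\eta^2N}$. Take a $1/4$-net of the unit sphere on each support of size $pN$. The number of pairs of net points is at most $e^{CNp\log(e/p)}$. The union bound succeeds when $p$ is small.

## Appendix B: Lower bound

We prove Theorem 2. For a snapshot time $t$, condition on $J$ and on the past up to $t-1$. The process

$$y(s)=x(t-1+s)-(1-s)\,x(t-1),\qquad 0\le s\le1,$$

starts at $0$ and ends at $x(t)$. It has noise $\sqrt G\,dB$ and drift $-x+J\phi(x)+x(t-1)$. Averaged over $J$ and the noise, the squared Euclidean norm of this drift is at most $CN$.

By Girsanov's theorem, the conditional law of $x(t)$ thus has expected relative entropy at most $CN$ with respect to $\mathcal N(0,GI)$. The chain rule and convexity of relative entropy then bound the mutual information between $J$ and all $n$ snapshots by $CnN$.

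The block $J_S$ has $|S|^2$ independent Gaussian entries. By the Gaussian rate–distortion bound [20], a relative mean square error $\epsilon$ requires mutual information at least $\frac12|S|^2\log(1/\epsilon)$. Comparing the two bounds proves the theorem. ∎

## Appendix C: Two neurons and deterministic chaos

We prove Theorem 3. The brackets now average over the Gaussian source $(x(0),\xi)$, and $m=0$ by symmetry. In place of Eq. (6), we use the Gaussian interpolation identity [15]:

$$\mathrm{Cov}\big(f(x(t)),g(x(t'))\big)=\int_0^1d\theta\iint\Xi(ds,ds')\,\big\langle f'(x^\theta(t))\,R^\theta(t,s)\,R(t',s')^\top g'(x(t'))\big\rangle .$$

Here the source of $x^\theta$ has correlation $\theta$ with that of $x$. The measure $\Xi$ is the unit mass at $(0,0)$ plus $\langle\xi_1(s)\xi_1(s')\rangle\,ds\,ds'$, restricted to $s\le t$ and $s'\le t'$.

The integrand expands into the same words as before, and overlaps again concentrate. The proofs of Lemma 3 and Eq. (15) therefore apply with this representation. The Gaussian Poincaré inequality also bounds all covariance matrices in operator norm at fixed $t$.

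Repeat the proof of Proposition 6 with $L=t$, without splitting the covariance. Both norms in Eq. (18) are now $o(1)$. The covariances of $H$ with $x(0)$ and with $\xi$ are integrals of $\langle h_\perp'R\rangle^\top$, and they are $o(1)$ in $\|\cdot\|_2$ by Eq. (15). The word estimate was already in $\|\cdot\|_2$. The diagonal errors are bounded, so they vanish in that norm as well. At fixed $t$, we obtain

$$\Big\|\langle x\,h(x)^\top\rangle-\chi\,\mathrm{Cov}(x)-\int_0^tU(t,t-s)J\,\psi(s)\,ds\Big\|_2=o(1).\tag{20}$$

The hypothesis on the gain and Lemma 1(i) give $\|U(t,t-s)\|\le Ce^{-\gamma s}+o(1)$, with $C$ and $\gamma$ independent of $t$.

Put $v_*=\Delta_\infty(0)$ and $\rho(s)=\Delta_\infty(s)/v_*$. The function $\rho$ is continuous, because $\partial_tx$ has bounded variance. Choose a large odd $\ell$ with $\phi_\ell\ne0$, and consider

$$\frac{H_\ell}{\phi_\ell\int_0^1\rho(s)^\ell\,ds}.$$

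For this function and the limiting covariance, $\psi(s)=\rho(s)^\ell/\int_0^1\rho^\ell$. By continuity and the hypothesis on $\Delta_\infty$, this tends to zero uniformly on $s\ge\eta$ for every $\eta>0$, and it is positive near $0$. It thus approaches a unit mass at $s=0$.

Approximate this function by a smooth, compactly supported, odd function with zero mean slope under $\mathcal N(0,v_*)$. At time $t$, multiply its argument by $(v_*/\lim_Nv(t))^{1/2}$ to obtain the probe $h$. Then $\chi=o(1)$, so the second term of Eq. (20) is negligible.

By dominated convergence, taking first $N\to\infty$ and then $t\to\infty$, the integral in Eq. (20) is as close to $J$ in $\|\cdot\|_2$ as we wish. Averaging over $n$ independent trials adds a mean square error of at most $CN\|h\|_\infty^2/n$, with $C$ independent of $t$. Taking $K$ large completes the proof. ∎
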